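# Local flow control tunes noise-driven Gaussian echo-state networks to unit spectral radius on every graph with large, comparable degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow control is a homeostatic rule in which each neuron rescales its recurrent synapses until its squared recurrent input is, on average, $R^2$ times its squared activity. Schubert and Gros proposed it as a local way of setting the spectral radius of a network to $R$. Their evidence consists of simulations and an approximate theory for unstructured networks.

We prove that the rule works, and that it does not need the network to be unstructured. We consider $N$ tanh neurons without biases, coupled by independent centered Gaussian weights. The neurons receive independent Gaussian white noise, with strengths that may differ within fixed positive bounds. The directed graph is arbitrary, provided its in- and out-degrees are comparable and exceed a large power of $\log N$. For the target $R=1$, any positive initial gains of order one, and a suitable range of small adaptation rates, the spectral radius of the adapted matrix becomes $1+o(1)$ with high probability. It stays there for a time polynomial in the degree. Other targets are reached if they are close to one, if the input strengths are equal, or if the gains start near equilibrium.

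The rule works because it turns the vector of activity variances into a Perron eigenvector of the effective variance matrix. The Frobenius-norm formula from which it was derived can fail at the very state that the rule produces.

**Keywords:** recurrent networks, homeostasis, synaptic scaling, echo-state networks, spectral radius, variance profile

## 1 Introduction

The spectral radius of a recurrent weight matrix decides whether small signals grow or decay. In reservoir computing it is set by hand, using the whole matrix. A neuron sees only its own input and output, so it is not obvious that a biological network can regulate this quantity.

Schubert and Gros (2021) asked for a local rule that does so under continuous input, whatever the topology of the network. They proposed flow control. In their simulations of uniformly diluted random networks it was accurate for independent inputs and overshot for a shared input. Their explanation assumes that activities are uncorrelated and that the spectral radius is given by the normalized Frobenius norm (Rajan and Abbott, 2006). Gros (2021) discusses the rule as a route to brain criticality. More recent proposals include a local rule for feed-forward networks, studied numerically (Vock and Meisel, 2026), and a single gain driven by the total activity (McClain et al., 2026). We know of no earlier convergence proof for flow control, even on the complete graph.

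For structured networks the relevant quantity is the Perron root of the matrix of weight variances (Aljadeff et al., 2015). Alt et al. (2021) proved that its square root is the spectral radius when all variances are comparable. Y. Han (2025) obtained upper bounds for general sparse profiles and lower bounds for symmetric doubly stochastic ones. The circular law of Han and Song (2026) gives the lower bound for doubly stochastic profiles with small entries.

These theorems require independent entries. Under flow control every gain depends on the whole weight matrix. It is not enough to show that the gains are close to deterministic values, because eigenvalues of non-normal matrices can be very sensitive to small perturbations.

Here we analyze the full stochastic system, with one fixed weight matrix and the unmodified rule. Section 2 gives the model, the theorem and its mechanism. Section 3 discusses its limits. The proofs are in Section 5.

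## 2 Results

### 2.1 Model

For $t\ge1$ the network evolves by

$$h_i(t)=\sum_{j=1}^N W_{ij}\,y_j(t-1),\qquad x_{{\rm r},i}(t)=a_i(t-1)h_i(t),\qquad y_i(t)=\tanh\big(x_{{\rm r},i}(t)+I_i(t)\big),\tag{1}$$

starting from $y_i(0)=\tanh I_i(0)$. Flow control with target $R$ and rate $\epsilon$ is

$$a_i(t)=a_i(t-1)\Big[1+\epsilon\big(R^2y_i(t-1)^2-x_{{\rm r},i}(t)^2\big)\Big].\tag{2}$$

The effective weight matrix is $W_{\rm a}(t)={\rm diag}(a(t))\,W$. Its spectral radius is $R_{\rm a}(t)=\rho(W_{\rm a}(t))$.

Fix $M\ge2$. We make three assumptions.

* **(A1) Weights.** The $W_{ij}$ are independent centered Gaussians with variances $s_{ij}\ge0$. The matrix $S=(s_{ij})$ satisfies
$$M^{-1}\le\sum_j s_{ij}\le M\ \text{ for all } i,\qquad \sum_i s_{ij}^2\le \frac1k\ \text{ for all } j .$$
* **(A2) Inputs and initial gains.** The $I_i(t)$ are centered Gaussians of variance $\sigma_i^2$, independent of each other and of $W$. The numbers $\sigma_i$, $a_i(0)$ and $R$ are deterministic and lie in $[M^{-1},M]$.
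* **(A3) Adaptation rate.** $k^{-\alpha}\le\epsilon\le(\log N)^{-100}$, where $\alpha>0$ is a small absolute constant fixed in the proof.

The parameter $k$ is an effective degree. For example, take any directed graph with in-degrees at least $d$ and out-degrees at most $Kd$. Give each synapse the variance $1/(\text{in-degree of its target})$. Then (A1) holds with $k=d/K$. Modular, layered and spatial networks are all allowed, and no symmetry, connectedness or mixing is assumed. The diluted ensemble of Schubert and Gros is covered by conditioning on its graph.

An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, it has probability at least $1-N^{-D}$ once $N\ge N_0(M,D)$.

### 2.2 Regulation of the spectral radius

Let $F(s)=\mathbb E\tanh^2(\sqrt s\,Z)$, where $Z$ is a standard Gaussian. Define $q_i^*>0$ and $a_i^*>0$ by

$$q_i^*=F(R^2q_i^*+\sigma_i^2),\qquad (a_i^*)^2=\frac{R^2q_i^*}{(Sq^*)_i}.\tag{3}$$

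The first equation has a unique solution because $F$ is increasing, bounded and concave.

**Theorem 1.** *There are $r,C>0$, depending only on $M$, with the following property. Assume (A1)–(A3) and at least one of these conditions:*

* *(a) $|R-1|\le r$;*
* *(b) all $\sigma_i$ are equal;*
* *(c) $|\log(a_i(0)/a_i^*)|\le r$ for all $i$.*

*Then w.o.p. the following statements hold at all times $C\epsilon^{-1}\log(1/\epsilon)\le t\le k^{2\alpha}$.*

*(i) The spectral radius is at its target:*
$$|R_{\rm a}(t)/R-1|\le\epsilon^{1/20}.$$

*(ii) Every gain is near equilibrium: $|\log(a_i(t)/a_i^*)|\le\epsilon^{2/5}$.*

*(iii) Signals reach every neuron with the target growth rate. Uniformly in $i$ and $1\le n\le\epsilon^{-1/5}$,*
$$\sum_j\big(W_{\rm a}(t)^n\big)_{ij}^2\,q_j^*=(1+o(1))\,R^{2n}q_i^* .$$

Case (a) contains the critical target $R=1$, with heterogeneous inputs and arbitrary initial gains in the range (A2). Statement (iii) says more than (i). A common rescaling of all weights can place the spectral radius at one, but it tunes only the most excitable part of a network. Flow control tunes every part.

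### 2.3 Why the topology does not matter

If the presynaptic activities act as uncorrelated variables with variances $q_j$, the drift of (2) vanishes when

$$\sum_j a_i^2s_{ij}\,q_j=R^2q_i\qquad\text{for every } i.\tag{4}$$

A nonnegative matrix with a strictly positive eigenvector has the corresponding eigenvalue as its spectral radius. So (4) forces the Perron root of $(a_i^2s_{ij})$ to equal $R^2$. Each neuron enforces one coordinate of an eigenvector equation, and the activity supplies the eigenvector. Distributed power control in radio networks makes a similar use of Perron–Frobenius theory (Foschini and Miljanic, 1993).

This mechanism is different from the Frobenius-norm relation $R_{\rm a}^2\approx\|W_{\rm a}\|_{\rm F}^2/N$. Take two equal populations that project only to each other, with $s_{ij}=2/N$. Give them different input strengths and set $R=1$. The squared equilibrium gains are $q_1^*/q_2^*$ and $q_2^*/q_1^*$. Theorem 1 gives

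$$R_{\rm a}\to1,\qquad\text{while}\qquad \frac{\|W_{\rm a}\|_{\rm F}^2}{N}\to\frac12\Big(\frac{q_1^*}{q_2^*}+\frac{q_2^*}{q_1^*}\Big)>1 .$$

### 2.4 Outline of the proof

Equation (4) only identifies a candidate equilibrium. The proof has four steps.

1. The averaged gain dynamics converges to (3), at a rate independent of the graph (Sections 5.1 and 5.2).
2. The network follows the averaged dynamics. The key fact is that deleting the outgoing synapses of a few neurons barely changes the *law* of the trajectory. No stability of individual trajectories is needed (Sections 5.3 and 5.4).
3. The powers of $W_{\rm a}$ are measured by continuing the process with frozen gains and linear test signals. This gives (iii) and the upper bound in (i) (Section 5.5).
4. The resolvent grows quickly as one approaches the circle of radius $R$ from outside. If no eigenvalue were near that circle, convexity would make the resolvent exponentially large just inside it. An anti-concentration bound excludes this (Section 5.6).

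## 3 Discussion

The decorrelation that Schubert and Gros assume is a consequence of independent input, and some condition on the input is necessary. Consider $s_{ij}=1/N$ in the limit of a saturating shared binary input, where all $y_j(t)$ equal a common sign. The stationary gains are then $R/|\sum_jW_{ij}|$. Since $|\det W|^{1/N}\to e^{-1/2}$,

$$R_{\rm a}\ge|\det W_{\rm a}|^{1/N}\to R\,e^{-\mathbb E\log|Z|-1/2}\approx1.14\,R .$$

This has the same sign as the overshoot that they observed.

The theorem has several limits. It does not treat biases, sign-constrained weights, or input strengths that approach zero. It covers a polynomial time window, not the limit $t\to\infty$ at fixed $N$. Its exponents are not optimized, and (A3) is an asymptotic regime that does not contain the parameters of the published simulations. Finally, for unequal input strengths and a target far from one, we prove convergence only from gains near equilibrium. We do not know whether it is global in that case.

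## 4 Conclusion

For Gaussian networks of large degree under independent noise, a unit spectral radius can be set by neurons that know only their own activity and their summed recurrent input. The same rule works for every variance profile satisfying (A1). Finding an equally simple rule that is exact under shared input remains open.

## 5 Materials and methods

Constants $c,C$ depend only on $M$, and $N$ is large. We write $L=\log N$. Functions and products of vectors act coordinatewise. The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the Euclidean operator norm of a matrix.

Assumption (A1) implies $s_{ij}\le k^{-1/2}$ and $k\le M^2N$. Union bounds over neurons and times therefore preserve overwhelming probability.

### 5.1 Averaged adaptation dynamics

The product formula for $\cosh$ gives ${\rm sech}^2x=\mathbb E e^{-\Theta x^2}$, where $\Theta$ is a sum of independent exponential variables. Hence $1-F(s)=\mathbb E(1+2\Theta s)^{-1/2}$. For a uniform angle $\phi$ we have $(1+t)^{-1/2}=\mathbb E(1+t\sin^2\phi)^{-1}$. With $\Lambda=2\Theta\sin^2\phi$ it follows that

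$$F(s)=\mathbb E\frac{\Lambda s}{1+\Lambda s},\qquad \mathbb E\Lambda=1,\quad\mathbb E\Lambda^2=2,\quad\mathbb E\Lambda^3=\tfrac{17}3.\tag{5}$$

The moments are read off from $F(s)=s-2s^2+\frac{17}3s^3+O(s^4)$. In particular, $F$ is increasing and concave.

Write $u=\log a^2$ and $u^*=\log (a^*)^2$. For $u$ in a fixed box $\|u\|\le b$, define

$$T_u(\kappa)=S\,F(e^u\kappa+\sigma^2).$$

This maps $[0,M]^N$ into $[c_0,M]^N$, where $c_0=F(M^{-2})/M$. By concavity, for $0\le v\le Me^b$,

$$\frac{vF'(v+\sigma_j^2)}{F(v+\sigma_j^2)}\le\frac v{v+\sigma_j^2}\le\vartheta<1,\tag{6}$$

with $\vartheta$ depending on $M$ and $b$. So $\log T_u(\kappa)$ is a $\vartheta$-Lipschitz function of $u+\log\kappa$. Consequently $T_u$ has a unique fixed point $\kappa[u]$, which is Lipschitz in $u$.

The averaged dynamics is

$$\dot u=\Phi(u):=2\big(R^2F(v+\sigma^2)-v\big),\qquad v=e^u\kappa[u].\tag{7}$$

We denote its flow by $\varphi_\tau$. By (3), $\kappa[u^*]=\kappa^*:=Sq^*$ and $\Phi(u^*)=0$.

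Since $c_0\le\kappa_i[u]\le M$, every sufficiently large box is forward invariant. Fix $b=b(M)$ such that the boxes of radii $b-1$ and $b$ are invariant and contain $u(0)$ and $u^*$. On these boxes $\Phi$ is bounded and Lipschitz, with constants depending only on $M$.

**Proposition 2.** *There is $r_1=r_1(M)>0$ such that*

$$\|\varphi_\tau u-u^*\|\le Ce^{-c\tau}\|u-u^*\|\qquad(\tau\ge0)\tag{8}$$

*whenever $\|u\|\le b$ and at least one of the following holds: (a) $|R-1|\le r_1$; (b) all $\sigma_i$ are equal; (c) $\|u-u^*\|\le r_1$.*

*Proof.* Put $v^*=R^2q^*$ and introduce the normalized variables

$$U_i=u_i-u_i^*,\qquad x_i=\frac{v_i}{v_i^*},\qquad z_i=\frac{\kappa_i[u]}{\kappa_i^*},\qquad f_i(x)=\frac{F(v_i^*x+\sigma_i^2)}{q_i^*}.$$

The matrix $P_{ij}=s_{ij}q_j^*/\kappa_i^*$ is stochastic, and

$$z_i=\sum_jP_{ij}f_j(x_j),\qquad x_i=e^{U_i}z_i,\qquad \dot U_i=2v_i^*\big(f_i(x_i)-x_i\big).$$

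All $x_i$ and $z_i$ stay in a fixed compact subset of $(0,\infty)$. Let $\gamma_i(x)=(f_i(x)-1)/(x-1)$, extended continuously to $x=1$. On that compact set, concavity gives

$$c\le\gamma_i(x)\le\gamma_i(0)=1-f_i(0)\le1-c .$$

We use storage functions, in the sense of Willems (1972). We will find a convex function $B(x)\asymp(x-1)^2$, common to all neurons, functions $V_i(U_i)\asymp U_i^2$, and a constant $\lambda>1$, such that

$$\dot V_i\le B(z_i)-\lambda B(f_i(x_i)).\tag{9}$$

This inequality implies (8). Let $\mathbf B_i=B(f_i(x_i))$. Convexity gives $B(z_i)\le(P\mathbf B)_i$. Therefore

$$\dot V\le(P-\lambda)\mathbf B,\qquad V\le C(\mathbf B+P\mathbf B).$$

Choose $\lambda'=(1+\lambda)/2$ and put $\mathcal R=\sum_{n\ge0}(P/\lambda')^n$. This matrix is nonnegative and has bounded row sums. It satisfies $\mathcal RP\le\lambda'\mathcal R$ entrywise. So, coordinatewise,

$$\frac{d}{d\tau}\mathcal RV\le-(\lambda-\lambda')\mathcal R\mathbf B\le-c\,\mathcal RV .$$

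Since $\|\mathcal RV\|\asymp\|U\|^2$, (8) follows. It remains to establish (9). We drop the index $i$.

*Case (b).* Here $f$ is the same for all neurons. Take

$$B(x)=\int_1^x\Big(1-\frac{f(\xi)}\xi\Big)d\xi,\qquad V=\frac{U+e^{-U}-1}{2v^*}.$$

Concavity of $f$ gives $B''(x)\ge f(0)/x^2$. Hence $\dot V=B'(x)(z-x)\le B(z)-B(x)$. Convexity also gives $B(f(x))\le\gamma(x)B(x)$, which proves (9).

*Case (c).* Take $B(x)=(x-1)^2/2$ and $V=U^2/(4v^*(1-\gamma(1)))$. Then

$$\dot V=(z-x)(x-1)+O(|x-1|^3+|z-1|^3),\qquad (z-x)(x-1)\le B(z)-B(x).$$

Also $B(f(x))\le(1-c)^2B(x)$. So (9) holds in a small fixed neighborhood of $u^*$, after $V$ is multiplied by a constant slightly below one. If $r_1$ is small, the resulting bound (8) keeps the solution in that neighborhood.

*Case (a).* Take

$$B(x)=\frac{x^2-1}2-\log x,\qquad V=\frac{U^2}{4v^*(1-\gamma(0))}.$$

Define $\delta=\delta(x)$ by

$$\frac{1-\gamma(x)}{1-\gamma(0)}=1+(1-\delta)x,$$

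and put $X=\max(x,1)$. Lemma 3 below shows that for $R=1$

$$0<\delta<1,\qquad \delta^2\,\frac{2X-1}{2X+2}<1-\gamma(x)^2.\tag{10}$$

By compactness in $(x,\sigma)$, these inequalities hold with a uniform margin when $|R-1|\le r_1$.

Let $\nu=\delta(x-1)/x$, so that $\nu\le1-1/X$. We have $\dot V=-U(x^2-1-\nu x^2)$ and $z=xe^{-U}$. Maximizing over $U$ gives

$$\dot V-B(z)+B(x)=x^2\Big[(\nu-1)U+\frac{1-e^{-2U}}2\Big]\le\frac{x^2}2\big[(1-\nu)\log(1-\nu)+\nu\big].$$

The last bracket is at most $\nu^2(1+\max(\nu,0))/2$. Therefore

$$\dot V-B(z)+B(x)\le\frac{(x-1)^2}2\,\delta^2\Big(1-\frac1{2X}\Big).$$

On the other hand, $B'(\xi)=(\xi-1)(1+1/\xi)$ gives

$$B(x)-B(f(x))\ge\frac{(x-1)^2}2\,(1-\gamma^2)\Big(1+\frac1X\Big).$$

By (10), $\dot V\le B(z)-B(f(x))-c(x-1)^2$. This implies (9). ∎

### 5.2 A single-neuron inequality at the critical target

**Lemma 3.** *For $R=1$, the inequalities (10) hold for all $\sigma,x>0$.*

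*Proof.* Put $s^*=\sigma^2+v^*$, $s=\sigma^2+v^*x$ and $w=1+d=s^*/v^*$. Since $v^*=F(s^*)$, formula (5) gives

$$\gamma(x)=\mathbb E\frac{\Lambda}{(1+\Lambda s^*)(1+\Lambda s)},\qquad \sigma^2=(s^*)^2\,\mathbb E\frac{\Lambda^2}{1+\Lambda s^*},\qquad 1-\gamma(0)=\frac{F(\sigma^2)}{v^*}.$$

Let $\widetilde{\mathbb E}$ be expectation under the probability law obtained by tilting with $\Lambda^2/(1+\Lambda s^*)$. Then

$$1-\delta=\frac{\gamma(0)-\gamma(x)}{x(1-\gamma(0))}=\frac{\sigma^2}{w^2F(\sigma^2)}\;\widetilde{\mathbb E}\frac1{(1+\Lambda\sigma^2)(1+\Lambda s)}.$$

The function $t/F(t)$ is increasing, so $\sigma^2/F(\sigma^2)\le w$. Hence $0<1-\delta\le1/w<1$.

Jensen's inequality in (5) gives $1+t\le t/F(t)\le1+2t$. Thus $d/2\le s^*\le d$, and so

$$v^*\ge\frac d{2w},\qquad\sigma^2=dv^*\le\frac{d^2}w .$$

Two more applications of Jensen's inequality give

$$\frac1\gamma\ge w+s,\qquad \frac1{1-\delta}\le w^2\,\frac{1+3\sigma^2}{1+\sigma^2}\,(1+3s)\le(w^2+2wd^2)(1+3s).\tag{11}$$

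For the first, use the weight $1/(1+\Lambda s^*)$. It has mass $1-v^*$ and gives $\Lambda$ the mean $1/(w(1-v^*))$. Concavity of $\Lambda/(1+\Lambda s)$ then yields $1/\gamma\ge w+s/(1-v^*)$. For the second, the integrand in the formula for $1-\delta$ is convex and decreasing in $\Lambda$, and $\widetilde{\mathbb E}\Lambda\le\mathbb E\Lambda^3/\mathbb E\Lambda^2<3$.

Suppose that $d\ge0.4$. Then $v^*\ge1/7$, so

$$3\gamma^{-2}\ge3(1.4+x/7)^2>2X+2 .$$

The last inequality is clear for $x\le1$. For $x\ge1$ the difference is $3.88-0.8x+3x^2/49$, which has negative discriminant. So $1-\gamma^2>(2X-1)/(2X+2)$, and (10) follows.

Suppose that $d\le0.4$. Then $w^2+2wd^2\le1+3.6d$. By (11),

$$2\gamma^{-2}-1-\frac1{1-\delta}\ \ge\ 0.4d+s+2d^2+2s^2-6.8ds\ \ge\ 3d^2+2s^2-4.3ds>0 .$$

This gives $\delta<2(1-\gamma^2)/(2-\gamma^2)\le\sqrt{1-\gamma^2}$, and (10) follows again. ∎

### 5.3 Decoupling of local processes

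Let $\omega_j(t)$ be independent standard Gaussians, independent of $W$. A *local process* is one in which $h(t)=Wy(t-1)$ and each $y_j(t)$ is a fixed measurable function of $h_j(1),\dots,h_j(t)$ and $\omega_j(0),\dots,\omega_j(t)$. The system (1)–(2) is such a process, with $I_j=\sigma_j\omega_j$. Let $\mathcal F_t$ be generated by all $h$ and $\omega$ up to time $t$.

Neuron $i$ defines the semidefinite inner product $\langle y,y'\rangle_i=\sum_js_{ij}y_jy_j'$, with seminorm $|\cdot|_i$. Let $\Pi_{i,t}$ be the corresponding projection onto the span of $y(0),\dots,y(t-1)$. Write $W_i$ for row $i$ of $W$, and put

$$\kappa_i(t)=|y(t)|_i^2,\qquad p_i(t)=|\Pi_{i,t}y(t)|_i^2,\qquad \mu_i(t)=W_i\cdot\Pi_{i,t}y(t).$$

These quantities are $\mathcal F_t$-measurable.

We use Gaussian conditioning, as in Bolthausen (2014) and Bayati and Montanari (2011). Given $\mathcal F_t$, the rows of $W$ are independent Gaussian vectors, each conditioned on its observed products with $y(0),\dots,y(t-1)$. This follows by induction, because each vector is known before it is multiplied by $W$. Hence

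$$h_i(t+1)=\mu_i(t)+\sqrt{\kappa_i(t)-p_i(t)}\;g_i(t),\tag{12}$$

where the $g_i(t)$ are independent standard Gaussians and $g(t)$ is independent of $\mathcal F_t$. If the square root vanishes, we take $g_i(t)$ to be an auxiliary Gaussian.

Set $\Omega=k^{3\alpha}$ and $\zeta=\Omega^{-8}$. Call a time $t\le\Omega$ *regular* if, for all $j$ and all $t'\le t$,

$$|y_j(t')|,\,|h_j(t')|\le\Omega,\qquad\kappa_j(t')\ge2/\Omega,\qquad p_j(t')\le\Omega^{-10}.$$

At a regular time, the Gram matrix of $y(0),\dots,y(t)$ in any $\langle\cdot,\cdot\rangle_j$ has off-diagonal entries $O(\Omega^{-4})$. Its spectrum therefore lies in $[\Omega^{-1},\Omega^3]$. The coefficient vector of $\Pi_{j,t}y(t)$ then has squared Euclidean norm at most $\Omega p_j(t)$. By Cauchy–Schwarz,

$$|\mu_j(t)|\le\Omega^{-3}.\tag{13}$$

The next lemma says that $\mu_j^2$ is on average no larger than it would be if row $j$ were independent of the activity. It combines the cavity idea with a change of measure for the law averaged over the weights. Changes of measure of this kind go back to Ben Arous and Guionnet (1995) and Moynot and Samuelides (2002). For leave-one-out comparisons of trajectories with a general variance profile, see Bao et al. (2023) and Q. Han (2024).

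**Lemma 4.** *Fix $i$, a time $t\le\Omega$, and a deterministic vector $\chi\in[0,C]^N$. For any local process, w.o.p. either $t$ is not regular or*

$$\sum_js_{ij}\chi_j\,\mu_j(t)^2\le\sum_js_{ij}\chi_j\,p_j(t)+\zeta^2 .$$

*Proof.* Below, $\Omega^{O(1)}$ denotes a power of $\Omega$ with an absolute exponent. We choose $\alpha$ so small that each such power is at most $k^{1/10}$.

*Reduction to a small set.* Let $E$ be the event that $t$ is regular and the inequality fails. Put

$$\xi_j=\chi_j(\mu_j(t)^2-p_j(t)),\qquad\eta=\zeta^2/M,\qquad n=\lceil\Omega^{40}\rceil .$$

On $E$ we have $|\xi_j|\le1$. Draw $n$ indices independently, with probabilities proportional to $s_{ij}$. They are distinct except with probability $n^2Mk^{-1/2}$. On $E$, Chebyshev's inequality shows that the sample mean of $\xi$ exceeds $\eta/2$ with probability $1-o(1)$. Therefore $\mathbb P(E)\le2\max_{|J|=n}\mathbb P(E_J)$, where

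$$E_J=\Big\{t\text{ is regular and }\frac1n\sum_{j\in J}\xi_j>\frac\eta2\Big\}.$$

*Deleting the columns in $J$.* Let $\mathbb Q$ be the law of $(h,\omega)$ for the same local process with the columns of $W$ in $J$ set to zero. Primes denote quantities computed from a given trajectory with $s_{lj}$ replaced by zero for $j\in J$. Under $\mathbb Q$, formula (12) holds with primed quantities.

Put $d_l=\sum_{j\in J}s_{lj}$. Assumption (A1) gives $\sum_ld_l^2\le n^2/k$. At a regular time, deletion changes the Gram matrix of neuron $l$ by at most $\Omega^{O(1)}d_l$. In view of the bounds on its spectrum, $\mu_l$, $p_l$ and $\kappa_l$ also change by at most $\Omega^{O(1)}d_l$.

For $|\theta|<1$, the likelihood ratio of $\mathcal N(\mu,(1+\theta)s)$ with respect to $\mathcal N(\mu',s)$ has second moment

$$(1-\theta^2)^{-1/2}\exp\frac{(\mu-\mu')^2}{(1-\theta)s}.$$

At a regular time the conditional variances are at least $1/(2\Omega)$. So the likelihood ratio of the next step of the whole network has conditional second moment at most $\exp(\Omega^{O(1)}\sum_ld_l^2)$.

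Let $\mathbb Q'$ use the transition law of $\mathbb Q$ at regular times and that of $\mathbb P$ otherwise. Multiplying over at most $\Omega$ steps gives $\mathbb E_{\mathbb Q'}(d\mathbb P/d\mathbb Q')^2\le2$ on $\mathcal F_t$. Also $\mathbb Q'(E_J)=\mathbb Q(E_J)$. By Cauchy–Schwarz,

$$\mathbb P(E_J)^2\le2\,\mathbb Q(E_J).$$

*Concentration after deletion.* Under $\mathbb Q$, the outputs of the neurons outside $J$ are independent of the rows in $J$. Given those outputs, the $\mu_j'(t)$, $j\in J$, are independent centered Gaussians with variances $p_j'(t)$. On $E_J$ these variances are at most one, and

$$\frac1n\sum_{j\in J}\chi_j\big(\mu_j'(t)^2-p_j'(t)\big)>\frac\eta4 .$$

Bernstein's inequality gives $\mathbb Q(E_J)\le e^{-cn\eta^2}\le e^{-L^2}$. ∎

**Lemma 5.** *Let $t<\Omega$ and $\bar y=\mathbb E[y(t+1)\mid\mathcal F_t]$. On the event that the $y_j(t+1)$ have conditional sub-Gaussian norms at most $C$, w.o.p.*

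$$\big|\kappa_i(t+1)-\mathbb E[\kappa_i(t+1)\mid\mathcal F_t]\big|\le\zeta,\qquad \sqrt{p_i(t+1)}\le|\bar y|_i+\zeta\qquad\text{for all } i.$$

*Proof.* Given $\mathcal F_t$, the $y_j(t+1)$ are independent. Since $s_{ij}\le k^{-1/2}$, Bernstein's inequality bounds the first error by $CLk^{-1/4}$.

Let $e$ be an $\mathcal F_t$-measurable vector with $|e|_i=1$. Then $\sum_js_{ij}^2e_j^2\le k^{-1/2}$, so w.o.p. $|\langle e,y(t+1)-\bar y\rangle_i|\le CLk^{-1/4}$. Apply this to an orthonormal basis of the span of $y(0),\dots,y(t)$. We obtain

$$|\Pi_{i,t+1}(y(t+1)-\bar y)|_i\le C\sqrt\Omega\,Lk^{-1/4}\le\zeta .\qquad∎$$

### 5.4 The network follows the averaged dynamics

We now prove statement (ii). Let $u(t)=\log a(t)^2$ and $\bar u(t)=\varphi_{\epsilon t}u(0)$. For $r$ small, there is $r_2=r_2(M)\in(0,1)$ such that (8) applies at every point within distance $r_2$ of this deterministic orbit.

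Call $t$ *good* if it is regular and if, for all $t'\le t$,

$$a(t')>0,\qquad\kappa(t')\ge c_0/2,\qquad\|u(t')-\bar u(t')\|\le r_2 .$$

We show by induction that w.o.p. all $t\le k^{2\alpha}$ are good. We work on the event that all $|g_j(t)|\le L$ and that the concentration bounds below hold up to the first time that is not good. Time $0$ is good, because $p(0)=0$ and $\kappa(0)=SF(\sigma^2)+O(\zeta)$. Suppose that $t$ is good, and let $t'\le t$.

*Activity variances.* By (12) and (13), $\|h(t'+1)\|\le CL$. Thus the gains remain positive, and

$$u(t'+1)-u(t')=2\epsilon\big(R^2y(t')^2-e^{u(t')}h(t'+1)^2\big)+O(\epsilon^2L^4)=O(\epsilon L^2).\tag{14}$$

The same formulas give

$$\mathbb E[h(t'+1)^2\mid\mathcal F_{t'}]=\kappa(t')+O(\Omega^{-3}),\qquad \mathbb E[y(t'+1)^2\mid\mathcal F_{t'}]=F\big(e^{u(t')}\kappa(t')+\sigma^2\big)+O(\Omega^{-3}).$$

By Lemma 5,

$$\kappa(t'+1)=T_{u(t')}(\kappa(t'))+O(\Omega^{-3}).\tag{15}$$

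In particular $\kappa(t+1)\ge c_0/2$. The contraction (6) and the step bound (14) yield

$$\|\kappa(t')-\kappa[u(t')]\|\le C(\vartheta^{t'}+\epsilon L^2).$$

*Gains.* In (14), replace $y(t')^2$ and $h(t'+1)^2$ by their conditional means one step earlier. The errors form two martingales with subexponential increments of size $O(\epsilon)$. Over at most $\lceil1/\epsilon\rceil$ steps, their sums are w.o.p. $O(\eta)$, where now $\eta=\sqrt\epsilon\,L$. Hence, for $t_1\le t_2\le t+1$,

$$u(t_2)-u(t_1)=\epsilon\sum_{t_1\le t'<t_2}\Phi(u(t'))+O\big(\eta\,(1+\epsilon(t_2-t_1))\big).$$

Gronwall's inequality gives

$$\|u(t_2)-\varphi_{\epsilon(t_2-t_1)}u(t_1)\|\le C\eta\,e^{C\epsilon(t_2-t_1)}.$$

Apply this on consecutive windows of length $O(1/\epsilon)$, chosen so that (8) halves the distance to $u^*$ on each. For all $t'\le t+1$ we get

$$\|u(t')-u^*\|\le C(e^{-c\epsilon t'}+\eta).\tag{16}$$

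Combining (16) with (8), and with the Gronwall bound at $t_1=0$, gives

$$\|u(t')-\bar u(t')\|\le C\min\big(\eta e^{C\epsilon t'},\ e^{-c\epsilon t'}+\eta\big)=o(1).\tag{17}$$

*Correlations.* It remains to bound $p(t+1)$. Define deterministic vectors by $\bar\kappa(0)=SF(\sigma^2)$ and $\bar\kappa(t'+1)=T_{\bar u(t')}(\bar\kappa(t'))$. By (6), (15) and (17), $\kappa(t')=\bar\kappa(t')+o(1)$.

The function $x\mapsto\mathbb E\,{\rm sech}^2(x+\sqrt sZ)$ is largest at zero, since it is a convolution of symmetric unimodal functions. Gaussian integration by parts and Cauchy–Schwarz then give

$$|\mathbb E\tanh(x+\sqrt sZ)|\le|x|\;\mathbb E\,{\rm sech}^2(\sqrt sZ)=\frac{|x|}{\sqrt s}\,\mathbb E[Z\tanh(\sqrt sZ)]\le|x|\sqrt{F(s)/s}.$$

So $\bar y=\mathbb E[y(t'+1)\mid\mathcal F_{t'}]$ satisfies $\bar y_j^2\le(1+o(1))\chi_j\mu_j(t')^2$, where

$$\chi_j=e^{\bar u_j(t')}\frac{F(\bar s_j)}{\bar s_j},\qquad\bar s_j=e^{\bar u_j(t')}\bar\kappa_j(t')+\sigma_j^2 .$$

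The vector $\chi$ is deterministic. By (6),

$$\sum_js_{ij}\chi_j\bar\kappa_j(t')\le\vartheta\,\bar\kappa_i(t'+1).$$

Let $\pi(t')=\max_j\sqrt{p_j(t')/\bar\kappa_j(t')}$. Lemmas 4 and 5 give

$$\pi(t'+1)\le(\sqrt\vartheta+o(1))\,\pi(t')+C\zeta .$$

Since $\pi(0)=0$, we get $p_j(t+1)\le C\zeta^2\le\Omega^{-10}$. So $t+1$ is good, and the induction is complete. Statement (ii) follows from (16), because $\eta\le\epsilon^{0.49}$.

### 5.5 Probing the adapted matrix

Fix a time $t_0$ in the window of Theorem 1, and put

$$Y=W_{\rm a}(t_0)/R,\qquad Q={\rm diag}(q^*),\qquad \Delta=\epsilon^{2/5},\qquad m=\lceil\epsilon^{-1/5}\rceil,\qquad \ell=m^2 .$$

Keep the process up to time $t_0$. Replace its future by $\ell$ blocks of $m+1$ steps, as follows.

* At the first step of a block, set $y_j(t)=\sqrt{q_j^*}\,\omega_j(t)$.
* At the other steps, set $y_j(t)=a_j(t_0)h_j(t)/R$, so that $y(t)=Yy(t-1)$.

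This is again a local process, and its total duration is less than $\Omega$. W.o.p. all its variables $\omega_j(t)$ and $g_j(t)$ are bounded by $L$.

By (ii), $a_j(t_0)^2/R^2=(1+O(\Delta))\,q_j^*/\kappa_j^*$. Define

$$D(t)=\max_i\big|\kappa_i(t)/\kappa_i^*-1\big|,\qquad\pi(t)=\max_i\sqrt{p_i(t)/\kappa_i^*}.$$

By Lemma 5, both are $O(\zeta)$ at the first step of a block. Within a block, suppose that $t$ is regular and $D(t)\le1$. Use (13), Lemma 5, and Lemma 4 with $\chi=q^*/\kappa^*$. Since $P$ is stochastic, we obtain

$$D(t+1)\le(1+C\Delta)D(t)+C\Delta,\qquad \pi(t+1)\le(1+C\Delta)\pi(t)+C\zeta .$$

As $m\Delta=o(1)$, it follows that $D\le Cm\Delta$ and $\pi\le Cm\zeta$ throughout. In particular, regularity persists. By (12), after the first step of each block,

$$y_i(t+1)=\sqrt{q_i^*}\,g_i(t)+O(m\Delta L).\tag{18}$$

Let $A_i$ be the $m\times N$ matrix with rows $e_i^{\sf T}Y^nQ^{1/2}$, $n=1,\dots,m$. Let $\Xi$ be the $N\times\ell$ matrix of the noise vectors that start the blocks. It is independent of $A_i$. Equation (18) says that

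$$A_i\Xi=\sqrt{q_i^*}\,\Gamma_i+E_i,\qquad\|E_i\|\le Cm^{3/2}\Delta L\sqrt\ell=o(\sqrt\ell),$$

where $\Gamma_i$ is an $m\times\ell$ standard Gaussian matrix.

W.o.p. all singular values of such a matrix are $(1+o(1))\sqrt\ell$. Given $A_i$, the product $A_i\Xi$ has the law of $(A_iA_i^{\sf T})^{1/2}$ times such a matrix. Comparing the two descriptions gives, w.o.p.,

$$\max_i\|A_iA_i^{\sf T}-q_i^*\,{\rm Id}\|=o(1).\tag{19}$$

The diagonal entries of (19) are statement (iii). They imply $\|Y^n\|\le C\sqrt N\le N$ for $n\le m$. Hence

$$\rho(Y)\le e^{L/m}\le1+\epsilon^{1/20},$$

which is the upper bound in (i).

### 5.6 Lower bound on the spectral radius

For a complex matrix $G$, let $|G|^2$ denote the matrix with entries $|G_{ij}|^2$. The following lemma is a crude version of Rump's (1997) comparison between the Perron root of the entrywise modulus and the spectral radii of diagonal rescalings.

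**Lemma 6.** *If all principal minors of an $N\times N$ matrix $G$ satisfy $|\det G_{JJ}|\le K^{|J|}$, then $\rho(|G|^2)\le9N^6K^2$.*

*Proof.* Let $\varrho=\rho(|G|^2)>0$, with nonnegative eigenvector $v$. Let $x$ have independent centered complex Gaussian coordinates with variances $v_j$. Then $(Gx)_i$ is a complex Gaussian with variance $\varrho v_i$. By a union bound, there is a realization $x\ne0$ such that, for all $i$,

$$|x_i|\le N\sqrt{v_i},\qquad|(Gx)_i|\ge\frac{\sqrt{\varrho v_i}}{2N}.$$

Put $d_i=x_i/(Gx)_i$ where $v_i>0$, and $d_i=0$ elsewhere. Then $|d_i|\le2N^2\varrho^{-1/2}$ and $\det({\rm Id}-{\rm diag}(d)G)=0$. Expanding this determinant in principal minors gives $(1+2N^2K\varrho^{-1/2})^N\ge2$. Hence $\sqrt\varrho\le3N^3K$. ∎

Now put

$$G(z)=({\rm Id}-Y/z)^{-1},\qquad\Psi(z)=\log\rho(|G(z)|^2),$$

and let $\mathcal M(\beta)$ be the mean of $\Psi$ over the circle $|z|=e^\beta$. Set $\beta_0=\epsilon^{1/20}$.

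*Step 1: $\mathcal M$ is convex for $\beta>\log\rho(Y)$.* The sum of the entries of $(|G(z)|^2)^n$ is a sum of squared moduli of holomorphic functions. Its logarithm is therefore subharmonic. After division by $n$, these logarithms decrease to $\Psi$ along $n=2^j$. So $\Psi$ is subharmonic on $|z|>\rho(Y)$, and its circular means are convex in $\log|z|$.

*Step 2: w.o.p., $\mathcal M(\beta)=\log(1/\beta)+O(1)$ for $m^{-1/2}\le\beta\le c$.* Let $|z|=e^\beta$ and expand $G(z)=\sum_{n\ge0}z^{-n}Y^n$. By (19), every row of the partial sum over $1\le n\le m$ has squared Euclidean norm of order

$$\sum_{n=1}^me^{-2\beta n}\asymp1/\beta .$$

For $n>m$ we have $\|Y^n\|\le N^{\lceil n/m\rceil}\le e^{2Ln/m}\le e^{\beta n/2}$. So the remaining terms, including $n=0$, have total norm at most two. All row sums of $|G(z)|^2$ are thus of order $1/\beta$, and so is its Perron root.

*Step 3: w.o.p., $\mathcal M(-\beta_0)\le CL^2$.* We use fractional moments, in the spirit of Aizenman and Molchanov (1993). Condition on $\mathcal F_{t_0-1}$, on the event that $t_0-1$ is good. Condition also on the part of each row $W_j$ that is conditionally independent of $g_j=g_j(t_0-1)$. The $g_j$ remain independent standard Gaussians.

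Now $W_j$ is affine in $g_j$. By (2) and (12), $a_j(t_0)$ is quadratic in $g_j$. It has a real zero $g_j^0$ with $|g_j^0|\le C\epsilon^{-1/2}$, because $a_j(t_0-1)$ and $\kappa_j-p_j$ are bounded below and $|\mu_j|\le1$. So row $j$ of $Y$ is a polynomial of degree at most three in $g_j$, and it vanishes at $g_j^0$.

Let $\psi$ be a nonzero complex polynomial of degree at most three. Factoring $\psi$ and applying Hölder's inequality gives

$$\mathbb E\Big|\frac{\psi(g_j^0)}{\psi(g_j)}\Big|^{1/6}\le\sup_{w\in\mathbb C}\mathbb E\Big(1+\frac{|g_j-g_j^0|}{|g_j-w|}\Big)^{1/2}\le C\epsilon^{-1/4}\le N.\tag{20}$$

Fix $z\ne0$. The polynomial $\det({\rm Id}-Y/z)$ has degree at most three in each $g_j$, and it equals one at $g^0$. So it is almost surely nonzero, even after any set of variables is fixed at the values $g_j^0$. Jacobi's identity for complementary minors gives

$$\det G(z)_{JJ}=\frac{\det({\rm Id}-Y/z)\big|_{g_j=g_j^0,\ j\in J}}{\det({\rm Id}-Y/z)}.$$

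Integrating over the $g_j$, $j\in J$, one at a time with (20), we find $\mathbb E|\det G(z)_{JJ}|^{1/6}\le N^{|J|}$. Therefore

$$\mathcal Z(z)=\sum_{J\subseteq\{1,\dots,N\}}N^{-2|J|}\,|\det G(z)_{JJ}|^{1/6}$$

has expectation at most $(1+1/N)^N\le e$. The empty set contributes one, so $\mathcal Z\ge1$.

Lemma 6 with $K=N^{12}\mathcal Z^6$ gives $\Psi\le CL+12\log\mathcal Z$. By Fubini's theorem and Markov's inequality, the mean of $\mathcal Z$ over $|z|=e^{-\beta_0}$ is w.o.p. at most $e^{L^2}$. Jensen's inequality completes Step 3.

*Conclusion.* By Step 2, there is a constant $C_1>1$ such that

$$\mathcal M(m^{-1/2})-\mathcal M(C_1m^{-1/2})\ge1,\qquad\mathcal M(m^{-1/2})\ge0 .$$

Suppose that $\rho(Y)<e^{-\beta_0}$. Then the convexity from Step 1 extends down to $-\beta_0$, and it yields

$$\mathcal M(-\beta_0)\ge\frac{\beta_0\sqrt m}{C_1}\ge c\,\epsilon^{-1/20}\ge cL^5 .$$

This contradicts Step 3. Hence w.o.p. $\rho(Y)\ge e^{-\beta_0}\ge1-\epsilon^{1/20}$. A union bound over $t_0$ completes the proof of Theorem 1. ∎
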